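# How Many Treatment Policies Does Uplift Modeling from Separate Labels Need?

Claude

*Autonomous unpublished manuscript*

## Abstract

*Uplift modeling* estimates how much a treatment changes an individual's outcome. Yamane et al. showed that this is possible even when no record contains both the treatment and the outcome, provided that data are collected under two treatment policies. With $K$ treatments besides the control, however, their argument needs $K+1$ policies. In this paper, we determine the cost of having fewer, assuming that treatments shift an otherwise arbitrary bounded outcome distribution. Almost every pair of policies identifies all $K$ uplifts. With the best choice of $r+1$ policies and $n$ outcomes from each, the minimax mean squared error is of order

$$n^{-1/(2\lceil K/r\rceil-1)}.$$

A direct least-squares estimator attains this rate, and a topological argument shows that no fixed choice of policies improves it. We also show that the denominator of the exponent is roughly halved if the treatments have a known ranking or if one random policy is added.

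## 1 Introduction

Many applications require choosing an action for each individual, such as one of several advertisements or drugs. The quantity guiding this choice is the *individual uplift*: the change in expected outcome caused by a treatment, given the individual's features.

Standard methods need records carrying both the treatment and the outcome. For technical or privacy reasons, these are often stored in logs that cannot be linked. Yamane et al. [1] called such data *separately labeled samples*. They identified the uplift of a binary treatment by comparing two populations that follow different treatment policies.

Their argument obtains one linear equation from each population. A marketer with fifty advertisements would thus need fifty-one populations whose outcomes can be told apart. This may be impossible when the outcome log records only a region, a week, or a short campaign identifier.

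In this paper, we ask whether more samples can compensate for fewer policies, and at what rate. For additive treatment effects, we find the optimal exponent for every number of treatments and policies. Removing just one of the $K+1$ policies slows the mean squared error from $n^{-1}$ to $n^{-1/3}$, while removing up to half of them does not slow the rate further. For a fixed accuracy and polynomially many samples, the required number of policies is of order $K/\log K$.

## 2 Problem Setting

Let $x\in\mathcal X$ denote the features and $t\in\{0,\dots,K\}$ the treatment, where $0$ is the control. The potential outcomes are $Y_0,\dots,Y_K$, and the observed outcome is $y=Y_t$. Our target is the vector $u(x)$ with entries $u_t(x):=\mathbf E[Y_t-Y_0\mid x]$.

There are $r+1$ populations, indexed by $k=0,\dots,r$, where $1\le r\le K$. Population $k$ follows the treatment policy $p_k(t\mid x)$. As in the analysis of [1], treatment is unconfounded given $x$, and the populations share the distribution of the features and potential outcomes. We are given independent samples

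$$\{(x_i^{(k)},y_i^{(k)})\}_{i=1}^n\overset{\text{i.i.d.}}{\sim}p_k(x,y),\qquad \{(\tilde x_i^{(k)},t_i^{(k)})\}_{i=1}^{\tilde n}\overset{\text{i.i.d.}}{\sim}p_k(x,t).$$

We add the assumption that effects are *additive in distribution*:

$$y=u_t(x)+\xi,\qquad \xi\mid(x,t)\sim\nu_x\quad\text{in every population}.\tag{1}$$

The baseline distribution $\nu_x$ is unknown. It need not have a density and may depend on $x$ in any measurable way. We assume boundedness and choose units so that $|\xi|\le1$ and

$$u(x)\in\mathcal U:=\{v\in[-1,1]^{K+1}:v_0=0\}.$$

Throughout, $\|\cdot\|$ is the maximum norm, $\mathbf E_k$ is expectation in population $k$, and

$$q:=\lceil K/r\rceil.$$

The letters $c,C$ denote positive absolute constants unless a dependence is indicated. We use two performance measures.

**Mean squared error.** This is $\mathrm{MSE}(\hat u):=\mathbf E\|\hat u(x)-u(x)\|^2$, averaged over the data and a new $x$.

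**Regret.** For a learned treatment rule $\hat t$, this is $\mathbf E[\max_tu_t(x)-u_{\hat t(x)}(x)]$, the average uplift lost relative to the best rule. Choosing the largest entry of $\hat u(x)$ gives regret at most $2\sqrt{\mathrm{MSE}(\hat u)}$.

**Remark on the problem setting:** Shinoda and Hoshino [2] extended [1] to noncompliance with a binary treatment. Schur et al. [3] studied vector treatments with unpaired data. They use first moments, and so require a rank condition or sparse effects.

With *joint* labels, independence of the noise is known to let a binary instrument identify many effects through higher moments [4, 5]. These works allow confounding, and Loh [4] obtains root-$n$ estimation when a Jacobian is invertible. Their equations use the residual $y-u_t$, which separate labels do not provide.

The closest rate results concern finite mixtures. Heinrich and Kahn [6] and Wu and Yang [7] established the unsquared rate $n^{-1/(4m-2)}$ for $m$ components with unknown weights and a known noise family. Hundrieser et al. [8] obtained $n^{-1/(2m)}$ for equal weights, where components are recovered only up to relabeling. We borrow moment comparison and moment matching from this literature, which also supplies the exponents one would expect for our block policies below. Its lower bounds do not settle our question. Here the weights are the policies, so they can be known, chosen favorably, and overlapped across populations.

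## 3 Naive Estimators

The direct extension of [1] solves

$$\mathbf E_k[y\mid x]-\mathbf E_0[y\mid x]=\sum_{t=1}^K\big(p_k(t\mid x)-p_0(t\mid x)\big)u_t(x),\qquad k=1,\dots,r.\tag{2}$$

This system is underdetermined when $r<K$.

Without an assumption such as (1), the full outcome distributions do not help either. Fix $x$ and take a nonzero vector $b$ orthogonal to all $r+1$ policies, with $\|b\|\le1/2$. It is not constant, since each policy sums to one. Binary outcomes with means $1/2+b_t$ and with means $1/2-b_t$ then generate the same separately labeled data but have opposite uplifts.

Under (1), one could instead estimate each $p_k(y\mid x)$ and deconvolve it. This would require learning conditional distributions, although we have assumed no regularity of $\nu_x$ in $x$.

## 4 Proposed Method

In this section, we eliminate $\nu_x$ and estimate the uplift directly.

### 4.1 Identification of the Individual Uplift

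For $v\in\mathcal U$, define

$$M_{kj}(v):=\sum_{t=0}^Kp_k(t\mid x)e^{jv_t},\qquad \rho_{kj}(v):=\frac{M_{kj}(v)}{M_{0j}(v)}.$$

We write $\rho_{kj}(v;x)$ when the dependence on $x$ matters.

**Lemma 1.** *For all $k$ and $j$, we have $\mathbf E_k[e^{jy}\mid x]=\rho_{kj}(u(x))\,\mathbf E_0[e^{jy}\mid x]$.*

Indeed, (1) gives $\mathbf E_k[e^{jy}\mid x]=M_{kj}(u(x))\,\mathbf E[e^{j\xi}\mid x]$. Differentiating Lemma 1 at $j=0$ recovers (2). We will use $j=1,\dots,J$ instead.

For $s<t$, let

$$a^k_{st}:=p_0(s\mid x)p_k(t\mid x)-p_k(s\mid x)p_0(t\mid x),\qquad \mathcal P_k:=\{(s,t):a^k_{st}\ne0\}.$$

**Definition 1.** The policies are *$(m,\gamma)$-resolving* at $x$, where $\gamma>0$, if the following hold.

1. Every $\mathcal P_k$ has at most $m$ elements.
2. For every $t\ge1$, some $\mathcal P_k$ contains $(0,t)$.
3. For every $k$ and every nonzero $\sigma\in\{-1,0,1\}^{\mathcal P_k}$, we have $|\sum_{(s,t)\in\mathcal P_k}\sigma_{st}a^k_{st}|\ge\gamma$.

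Our main example is the following family of *block policies*. Divide $\{1,\dots,K\}$ into $r$ blocks of size at most $q$. Policy $0$ treats no one. Policy $k$ gives the $i$th treatment of block $k$ with probability $2^{-i}$ and otherwise gives the control. These policies are $(q,2^{-q})$-resolving.

**Lemma 2.** *Let $v,v'\in\mathcal U$. The inequality*

$$\max_{1\le k\le r,\ 1\le j\le J}|\rho_{kj}(v)-\rho_{kj}(v')|\ge\gamma\big(\|v-v'\|/700\big)^J$$

*holds in each of the following cases.*

*(a) The policies are $(m,\gamma)$-resolving, and $J=2m-1$.*

*(b) Policy $0$ treats no one, Conditions 1 and 2 hold, every nonzero $a^k_{0t}$ is at least $\gamma$, both vectors are nondecreasing on each set $\{t:(0,t)\in\mathcal P_k\}$, and $J=m$.*

The proof is in Appendix A.

**Theorem 1.** *Let $r=1$ and fix $x$. For every $K$ and Lebesgue-almost every pair of policies, the distributions $p_0(y\mid x)$ and $p_1(y\mid x)$, together with the policies, determine $u(x)$, whatever $u(x)$ and $\nu_x$ are.*

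To see this, note that each signed sum $\sum_{s<t}\sigma_{st}a^1_{st}$ with $\sigma\neq0$ is a nonzero polynomial in the two policies: it equals $\sigma_{st}$ when they are point masses at $s$ and $t$. Hence almost every pair has all $a^1_{st}\neq0$ and is $(K(K+1)/2,\gamma)$-resolving for some $\gamma$. Lemmas 1 and 2 then apply.

A single policy never suffices. The data generated by any $u$ with $\xi=0$ are also generated by zero uplift with a different baseline.

### 4.2 Direct Least-Squares Estimation

Lemma 1 expresses $\rho_{kj}$ as a ratio with a positive denominator, so we can adapt least-squares density-ratio fitting [9]. Let $\hat p_k$ be policies estimated from the treatment-labeled samples, or the true policies if they are known. Define $\hat\rho_{kj}$ using $\hat p_k$ in place of $p_k$.

Given a model $F$ of functions $\mathcal X\to\mathcal U$, our estimator $\hat u$ minimizes over $f\in F$ the objective

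$$\widehat L(f):=\frac1n\sum_{i=1}^n\sum_{k=1}^r\sum_{j=1}^J\Big[e^{jy_i^{(0)}}\hat\rho_{kj}\big(f(x_i^{(0)});x_i^{(0)}\big)^2-2e^{jy_i^{(k)}}\hat\rho_{kj}\big(f(x_i^{(k)});x_i^{(k)}\big)\Big].\tag{3}$$

By Lemma 1, its expectation is a weighted squared distance between $\hat\rho(f)$ and $\rho(u)$, plus a constant. No model for $\nu_x$ is needed.

**Remark on model selection:** Like the objective of [2], and unlike that of [1], (3) has no inner maximization. Fitted candidates can be compared on held-out data. Theorem 2 below covers this step by taking $F$ to be the list of candidates.

## 5 Theoretical Analysis

We first bound the error of the proposed estimator and then show that its rate under block policies cannot be improved. Proofs are in Appendices B and C.

Set $h(F):=\log|F|$ if $F$ is finite. Alternatively, if $\mathcal X$ has $S$ points, allow any closed $F\subseteq\mathcal U^S$ and set $h(F):=(r+1)S$. Define

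$$\varepsilon_F:=\min_{f\in F}\mathbf E\|f(x)-u(x)\|^2,\qquad \varepsilon_p:=\mathbf E\max_k\|\hat p_k(\cdot\mid x)-p_k(\cdot\mid x)\|_1^2,$$

and let $\mathcal E:=h(F)/n+\varepsilon_F+\varepsilon_p$.

**Theorem 2.** *Suppose that the policies are $(m,\gamma)$-resolving at every $x$, and take $J=2m-1$.*

*(a) We have $\mathrm{MSE}(\hat u)\le C(r\mathcal E/\gamma^2)^{1/(2m-1)}$.*

*(b) Suppose also that $r=1$ and that, for all $x$ and $s<t$, we have $a^1_{st}\ne0$ and $|u_s(x)-u_t(x)|\ge\beta>0$. Then $\mathrm{MSE}(\hat u)\le C_{K,m,\gamma,\beta}\,\mathcal E$.*

Thus two typical policies give the parametric rate when the effects are well separated. Our main result shows that close effects are difficult under *every* choice of policies.

**Theorem 3.** *Let $x$ be uniform on $S$ points. Fix any $r+1$ policies, which may depend on $x$ and be known to the learner, and put*

$$\eta:=\min\Big\{1,\big(S/(rn)\big)^{1/(4q-2)}\Big\}.$$

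*There are $2^S$ pairs $(u,\nu)$ over which every estimator has worst-case MSE at least $c\eta^2$, and every learned treatment rule has worst-case regret at least $c\eta$. This holds for all $\tilde n$.*

For example, take $p_0=(1,0,0)$, $p_1=(0,\frac23,\frac13)$, and $v=(0,\frac12,-1)$. The uplifts $\epsilon v$ and $-\epsilon v$ recommend different treatments, yet their outcome distributions first differ in the third moment.

In general, reversing the sign of an uplift changes only its odd cumulants. The Borsuk–Ulam theorem provides an uplift for which the first $q-1$ odd cumulants agree across all populations. Their common values can then be absorbed into the unknown baseline.

Let $R^*$ be the infimum, over policies and estimators, of the worst-case MSE over all $(u,\nu)$, with $x$ uniform on $S$ points. Theorem 3 and Theorem 2(a), applied to block policies with $F=\mathcal U^S$, give the following.

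**Corollary 1.** *With constants independent of $K,r,S,n$,*

$$c\min\Big\{1,\Big(\frac S{rn}\Big)^{1/(2q-1)}\Big\}\le R^*\le C\Big(\frac{r^2S}n\Big)^{1/(2q-1)}.$$

*In particular, for fixed $K$ and $n\ge S$,*

$$R^*\asymp(S/n)^{1/(2\lceil K/r\rceil-1)}.$$

For fixed $K$, the same rate is attained without knowing the policies if $\tilde n\ge n$, since empirical frequencies give $\varepsilon_p\le4(r+1)(K+1)S/\tilde n$. When $r=1$, the rate is attained by an untreated population together with almost any second policy, because such a pair is $(K,\gamma)$-resolving for some $\gamma$.

The absolute constants also let $K$ grow.

**Corollary 2.** *Let $S=1$ and $n=K^3$. For every sufficiently small fixed $\epsilon>0$, the least $r$ for which $R^*\le\epsilon$ is $\Theta_\epsilon(K/\log K)$.*

Indeed, $R^*\le\epsilon$ forces $2q-1\le4\log K/\log(c/\epsilon)$, and it holds whenever $2q-1\le\log K/\log(C/\epsilon)$.

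## 6 Ordered Treatments and Random Policies

The difficult uplifts in Theorem 3 reverse the ranking of the treatments and are tailored to the policies. Removing either possibility improves the exponent. Proofs are in Appendices D and E.

Define $R^*_{\rm ord}$ as $R^*$, but under the restriction $0\le u_1(x)\le\dots\le u_K(x)$, as may be appropriate for increasing doses.

**Theorem 4.** *For fixed $K$ and $n\ge S$, we have $R^*_{\rm ord}\asymp(S/n)^{1/\lceil K/r\rceil}$.*

Next, leave the ranking unknown, but draw the policies at random after $(u,\nu)$ is fixed and before any data are collected. The learner sees the drawn policies. We take $S=1$, and probabilities below include the draw.

**Theorem 5.**

*(a) For $r\ge2$, there is a design with $r$ fixed policies and one random policy such that, for every $(u,\nu)$ and $\delta\in(0,1)$, the proposed estimator satisfies*

$$\|\hat u-u\|^2\le C_{K,\delta}\,n^{-1/\lceil K/(r-1)\rceil}$$

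*with probability at least $1-\delta$.*

*(b) For every distribution over $r+1$ policies and every estimator, there is a pair $(u,\nu)$ for which*

$$\|\hat u-u\|^2\ge c_K\,n^{-1/\lceil K/r\rceil}$$

*with probability at least $c_K$.*

One extra random policy therefore gives, in probability, the rate available with a known ranking. A similar factor of two separates deterministic from probabilistic embedding theorems [10].

## 7 Conclusion

For additive effects, we determined how the optimal rate of uplift modeling from separate labels depends on the number of treatment policies. Two policies suffice for identification, and the best $r+1$ fixed policies give the MSE rate $n^{-1/(2\lceil K/r\rceil-1)}$.

Several questions remain. For two generic policies with no untreated population, our bounds place the denominator of the exponent between $2K-1$ and $K^2+K-1$. Theorem 5 is sharp only to within one policy, and we have not analyzed policies chosen in response to earlier outcomes. Finally, our guarantees concern a global minimizer of (3), which need not be convex in $f$.

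## Appendix

### A. Proof of Lemma 2

We use the Korkine–Zolotareff inequality [11]: a real monic polynomial $\psi$ of degree $\ell$ satisfies $\int_I|\psi|\ge4(|I|/4)^{\ell+1}$ on every interval $I$.

Assume $v\ne v'$. Choose $t^*$ with $|v_{t^*}-v'_{t^*}|=\|v-v'\|$ and $k$ with $(0,t^*)\in\mathcal P_k$. Define

$$H(z):=\sum_{(s,t)\in\mathcal P_k}a^k_{st}\Big(1[z<e^{v_t+v'_s}]-1[z<e^{v_s+v'_t}]\Big).$$

Expanding the products shows that

$$\Delta_j:=M_{kj}(v)M_{0j}(v')-M_{0j}(v)M_{kj}(v')=\int jz^{j-1}H(z)\,dz.$$

Let $I$ be the open interval between $e^{v_{t^*}}$ and $e^{v'_{t^*}}$, so that $|I|\ge\|v-v'\|/e$. We claim that $|H|\ge\gamma$ on $I$ and that $H$ changes sign at most $J-1$ times.

In case (a), the first claim is Condition 3. For the second, $H$ has bounded support and at most $2m$ breakpoints, so it has at most $2m-1$ nonzero pieces.

In case (b), only pairs $(0,t)$ occur. Among these indices, the sets $\{t:z<e^{v_t}\}$ and $\{t:z<e^{v'_t}\}$ are nested. Thus the nonzero summands of $H(z)$ have a common sign. Between $e^{v_t}$ and $e^{v'_t}$, the function $H$ therefore has the sign of $v_t-v'_t$ and magnitude at least $\gamma$. At most $m$ such intervals cover its support, which proves both claims.

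Choose $\psi(z)=\pm\prod_{i=1}^\ell(z-z_i)$ with $\psi H\ge0$, where $\ell\le J-1$ and the $z_i\in[e^{-2},e^2]$ mark the sign changes. The absolute values of its coefficients sum to at most $(1+e^2)^\ell$. Hence

$$4\gamma(|I|/4)^{\ell+1}\le\int\psi H\le(1+e^2)^\ell\max_{j\le J}|\Delta_j|.$$

Since $\|v-v'\|\le2$, this gives

$$\max_{j\le J}|\Delta_j|\ge\gamma\left(\frac{\|v-v'\|}{4e(1+e^2)}\right)^J.$$

Finally, $|\Delta_j|\le e^{2J}|\rho_{kj}(v)-\rho_{kj}(v')|$ and $4e^3(1+e^2)<700$. ∎

### B. Proof of Theorem 2

**Lemma 3.** *For any policies and any $J\ge1$,*

$$\mathbf E\sum_{k=1}^r\sum_{j=1}^J\big(\rho_{kj}(\hat u(x))-\rho_{kj}(u(x))\big)^2\le C^Jr\mathcal E.$$

*Proof.* Condition on the treatment-labeled data. Put $B=e^{2J}$ and $g^*_{kj}(x)=\rho_{kj}(u(x);x)$. For an array of functions $g_{kj}:\mathcal X\to[0,B]$, write $\delta=g-g^*$ and $d(g)=\mathbf E\sum_{k,j}\delta_{kj}(x)^2$.

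Group the outcome data into $n$ independent tuples, each containing one record per population. The excess loss on one tuple is

$$X_g=\sum_{k,j}\Big[e^{jy^{(0)}}(g_{kj}^2-g_{kj}^{*2})(x^{(0)})-2e^{jy^{(k)}}\delta_{kj}(x^{(k)})\Big].$$

Write $\mu_g$ for its mean and $\bar X_g$ for its sample mean. By Lemma 1,

$$\mu_g=\mathbf E\sum_{k,j}\mathbf E_0[e^{jy}\mid x]\,\delta_{kj}(x)^2\in[d(g)/B,\ Bd(g)].$$

Also $|X_g|\le2B^2\sum_{k,j}(|\delta_{kj}(x^{(0)})|+|\delta_{kj}(x^{(k)})|)$. With $V=16rJB^5$, it follows that $|X_g|\le V$ and $\mathbf EX_g^2\le V\mu_g$.

Let $W$ be the supremum of $\mu_g/2-\bar X_g$ over $g=\hat\rho(f)$, $f\in F$. We bound $\mathbf EW$ in the two cases.

If $F$ is finite, take $\lambda=1/(2V)$. The inequality $e^a\le1+a+a^2$ for $|a|\le1$ gives $\mathbf Ee^{-\lambda X_g}\le e^{-\lambda\mu_g/2}$. Thus $\mathbf Ee^{n\lambda W}\le|F|$, and $\mathbf EW\le2V\log|F|/n$.

If $|\mathcal X|=S$, every $X_g$ lies in the span of the $(r+1)JS$ functions $e^{jy^{(k)}}1[x^{(k)}=x]$. Take an $L^2$-orthonormal basis of this span, and let $Z$ be the Euclidean norm of the vector of its sample-mean errors. Then $\mathbf EZ^2\le(r+1)JS/n$, and

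$$\mu_g-\bar X_g\le Z\sqrt{V\mu_g}\le\mu_g/2+VZ^2/2.$$

In both cases, $\mathbf EW\le C^Jr\,h(F)/n$.

Let $f^\circ$ attain $\varepsilon_F$, and put $g^\circ=\hat\rho(f^\circ)$ and $\hat g=\hat\rho(\hat u)$. Since $\hat u$ minimizes (3), we have $\mu_{\hat g}/2\le\bar X_{g^\circ}+W$. Therefore

$$\mathbf E\,d(\hat g)\le2B^2d(g^\circ)+2B\,\mathbf EW.$$

All the sums $M_{kj}$ lie in $[e^{-J},e^J]$, so

$$|\hat\rho_{kj}(v)-\rho_{kj}(v')|\le2Je^{4J}\Big(\|v-v'\|+\max_l\|\hat p_l-p_l\|_1\Big).$$

Use this inequality once to bound $d(g^\circ)$ and once to replace $\hat\rho(\hat u)$ by $\rho(\hat u)$. Averaging over the treatment-labeled data finishes the proof. ∎

**Part (a).** Lemmas 2 and 3 give $\mathbf E\|\hat u(x)-u(x)\|^{2J}\le C^Jr\mathcal E/\gamma^2$. Apply Jensen's inequality.

**Part (b).** By Lemma 3, it suffices to show that

$$\|v'-v\|\le C_{K,m,\gamma,\beta}\max_{j\le J}|\rho_{1j}(v')-\rho_{1j}(v)|$$

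for all admissible policies, all $\beta$-separated $v\in\mathcal U$, and all $v'\in\mathcal U$. These three sets are compact.

Suppose that the inequality fails along a sequence. Lemma 2 forces $\|v'-v\|\to0$. Pass to a subsequence on which the policies, $v$, and $(v'-v)/\|v'-v\|$ converge, the last to a vector $b$ with $b_0=0$ and $\|b\|=1$. At the limit, the derivative of each $\rho_{1j}$ in direction $b$ vanishes:

$$\sum_{s<t}a^1_{st}(b_t-b_s)e^{j(v_s+v_t)}=0,\qquad j=1,\dots,J.$$

There are at most $J$ pairs. By invertibility of the Vandermonde matrix, the coefficients belonging to each value of $v_s+v_t$ sum to zero.

Let $s^*$ minimize $v_s$, and let $t^*$ minimize $v_t$ subject to $b_t\ne b_{s^*}$. Among pairs with $b_s\ne b_t$, the pair $\{s^*,t^*\}$ uniquely minimizes $v_s+v_t$. Its coefficient is nonzero and cannot cancel, a contradiction. ∎

**The bound for empirical frequencies.** Given $N$ treatment labels at $x$ in one population, the expected squared $\ell_1$ error is at most $4(K+1)/(N+1)$, using any probability vector when $N=0$. Since $N$ is binomial, $\mathbf E[1/(N+1)]\le1/(\tilde np(x))$. Average over $x$ and sum over $k$.

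### C. Proof of Theorem 3

Write $d_H^2(P,Q)=\int(\sqrt{dP}-\sqrt{dQ})^2$. This quantity is subadditive over products, and $d_H$ bounds the total variation distance [12].

**Lemma 4.** *For each $J\ge1$, there is a density $\varphi_J$ on $[-\frac12,\frac12]$ with the following property. If distributions $G,G'$ on $[-\tau,\tau]$ have the same first $J-1$ moments, then*

$$d_H^2(\varphi_J*G,\varphi_J*G')\le(1600\tau)^{2J}.$$

*Proof.* By rescaling, it suffices to prove the bound $(800\tau)^{2J}$ for $\varphi(y)=A(1-y^2)_+^{2J}$. The normalizing constant satisfies $A\le(2J+1)/2\le2^J$. Put $s=1-|y|$.

Suppose $s\ge2\tau$ and $|y'-y|\le\tau$. On the complex circle $|z-y'|=s$, we have $|1-z^2|\le9s$. Cauchy's estimate gives $|\varphi^{(J)}(y')|/J!\le A(81s)^J$. Taylor's theorem and moment matching now give

$$|\varphi*G(y)-\varphi*G'(y)|\le2A(81s\tau)^J.$$

Also $\varphi*G(y)\ge A(s/2)^{2J}$. Since $(\sqrt a-\sqrt b)^2\le(a-b)^2/a$, this region contributes at most $8A(162\tau)^{2J}$.

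Each convolution gives the remaining region $s<2\tau$ mass at most $\int_{|y|>1-3\tau}\varphi\le2A(6\tau)^{2J}$. The total is at most $12\cdot2^J(162\tau)^{2J}\le(800\tau)^{2J}$. ∎

Fix $x$ and let $T_k\sim p_k(\cdot\mid x)$. With $\kappa_j$ denoting the $j$th cumulant, define

$$D_{kj}(v):=\kappa_j(v_{T_k})-\kappa_j(v_{T_0}).$$

This is a homogeneous polynomial of degree $j$ in $v$.

**Lemma 5.** *Let $x$ be uniform on $S$ points. Suppose that at every $x$ there are $v,v'\in\mathcal U$ with $\|v-v'\|\ge\lambda$ and $D_{kj}(v)=D_{kj}(v')$ for all $k$ and $j<J$. Put*

$$\epsilon:=\tfrac1{6400}\min\Big\{1,\big(S/(rn)\big)^{1/(2J)}\Big\}.$$

*Then there are $2^S$ pairs $(u,\nu)$ over which every estimator has average MSE at least $\lambda^2\epsilon^2/8$.*

*Proof.* Let $\xi_0\sim\varphi_J$ and $T'\sim p_0(\cdot\mid x)$ be independent of each other and of the assigned treatment. At each $x$, choose one of the alternatives

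$$\big(u(x)=\epsilon v,\ \ \xi=\xi_0+\epsilon v'_{T'}\big),\qquad \big(u(x)=\epsilon v',\ \ \xi=\xi_0+\epsilon v_{T'}\big).$$

Both satisfy the assumptions of Section 2. They give identical distributions for all treatment-labeled samples and for the outcomes in population $0$.

For $k\ge1$, the variables $v_{T_k}+v'_{T'}$ and $v'_{T_k}+v_{T'}$ have the same first $J-1$ cumulants, and hence the same first $J-1$ moments. Apply Lemma 4 with $\tau=2\epsilon$. Switching the alternative at one $x$ changes the law of the whole data set by squared Hellinger distance at most

$$(rn/S)(3200\epsilon)^{2J}\le1/4.$$

The total variation distance is thus at most $1/2$.

For any estimate, the squared errors at $x$ under the two alternatives sum to at least $\lambda^2\epsilon^2/2$. Their expectations therefore sum to at least $\lambda^2\epsilon^2/4$. Average over $x$ and over the $2^S$ choices, as in Assouad's method. ∎

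We now prove the theorem. The Borsuk–Ulam theorem [13] states that every continuous odd map from the unit sphere of a $K$-dimensional normed space to $\mathbb R^l$, with $l<K$, has a zero. At each $x$, apply it to

$$v\longmapsto\big(D_{kj}(v)\big)_{1\le k\le r,\ j=1,3,\dots,2q-3}$$

on the sphere $\{v:v_0=0,\ \|v\|=1\}$. The target has dimension $r(q-1)<K$, so there is a zero $v$. When $q=1$, any $v$ on the sphere will do.

For $j\le2q-2$, we have $D_{kj}(v)=D_{kj}(-v)$: both sides vanish for odd $j$, and they agree by homogeneity for even $j$. Lemma 5, with $v'=-v$, $J=2q-1$, and $\lambda=2$, proves the MSE bound.

For any chosen treatment, the regrets under $\epsilon v$ and $-\epsilon v$ sum to $\epsilon(\max_tv_t-\min_tv_t)\ge\epsilon$. The same averaging gives regret at least $\epsilon/4$. ∎

### D. Proof of Theorem 4

For the upper bound, use block policies, $J=q$, and the model of all ordered uplifts. Lemmas 2(b) and 3 and Jensen's inequality give $\mathrm{MSE}(\hat u)\le C(r^2S/n)^{1/q}$.

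For the lower bound, given $b$ with $b_0=0$ and $\|b\|=1$, define

$$v_t^\pm(b):=\frac t{K+1}\pm\frac{b_t}{2(K+1)}.$$

Both vectors are ordered and belong to $\mathcal U$, and their distance is $1/(K+1)$. The map

$$b\longmapsto\big(D_{kj}(v^+(b))-D_{kj}(v^-(b))\big)_{1\le k\le r,\ 1\le j<q}$$

is odd and has $r(q-1)<K$ components. It has a zero by the Borsuk–Ulam theorem. Apply Lemma 5 with $J=q$. ∎

### E. Proof of Theorem 5

**Part (a).** Put $J=\lceil K/(r-1)\rceil$ and divide the active treatments into $r-1$ blocks of size at most $J$. Policy $0$ treats no one, and policies $1,\dots,r-1$ are uniform on the respective blocks. Policy $r$ gives treatment $t\ge1$ with probability $\omega_t/K$, where the $\omega_t$ are independent and uniform on $[0,1]$. Use (3) with $F=\mathcal U$ and the true policies.

By Lemma 3 and Markov's inequality, with probability at least $1-\delta/2$,

$$\max_{k,\ j\le J}|\rho_{kj}(\hat u)-\rho_{kj}(u)|\le C_{K,\delta}\,n^{-1/2}.$$

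Sorting within blocks leaves $\rho_{kj}$ unchanged for $k<r$. Lemma 2(b), applied to the first $r$ policies and the sorted vectors, therefore gives a permutation $\sigma$ of the active treatments such that

$$\|\hat u-u_\sigma\|\le C_{K,\delta}\,n^{-1/(2J)}.$$

Since $\rho_{r1}$ is $e$-Lipschitz, it follows that

$$\Big|\sum_{t=1}^K\omega_t\big(e^{u_{\sigma(t)}}-e^{u_t}\big)\Big|\le C_{K,\delta}\,n^{-1/(2J)}.\tag{4}$$

For any fixed $b\ne0$, conditioning on all $\omega_t$ except the one multiplying its largest entry in absolute value gives $\Pr(|\omega^\top b|<\lambda\|b\|)\le2\lambda$. Take $\lambda=\delta/(4K!)$ and a union bound over permutations. With probability at least $1-\delta/2$, the left side of (4) is at least $\lambda\|u_\sigma-u\|/e$ for every $\sigma$. The triangle inequality completes the proof.

**Part (b).** We construct a single prior that is difficult for all policies. Let $N=K+q-1$, and let $\theta=(v_1,\dots,v_K,z_1,\dots,z_{q-1})$ be uniform on $Q=[0,1]^N$. Set

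$$u=\epsilon v,\qquad \xi=\xi_0+\epsilon\zeta,\qquad \epsilon=\tfrac1{6400}\big((r+1)n\big)^{-1/(2q)}.$$

Here $v_0=0$, $\xi_0\sim\varphi_q$, and $\zeta$ is an independent uniformly chosen entry of $z$. If $q=1$, take $\zeta=0$.

Fix the policies, and let $\Phi(\theta)$ list the moments $\mathbf E(v_{T_k}+\zeta)^j$ for $0\le k\le r$ and $1\le j<q$. By Lemma 4, two parameters with the same $\Phi$ give data distributions at total variation distance at most $1/2$. The polynomial map $\Phi$ has $(r+1)(q-1)\le N-1$ components.

*Step 1: a volume-preserving flow that leaves $\Phi$ unchanged.* At a point where the Jacobian of $\Phi$ has maximal rank, choose components whose gradients form a basis of its row space. Add coordinate functions to obtain polynomials $g_1,\dots,g_{N-1}$ with independent gradients there. Define a vector field $X$ by

$$X\cdot b=\det(\nabla g_1,\dots,\nabla g_{N-1},b).$$

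It is a nonzero polynomial field of degree at most $Nq$. Its divergence is zero, because the mixed second derivatives cancel in pairs. It annihilates every component of $\Phi$ near the chosen point, and hence everywhere. Normalize its coefficient vector to have norm one.

*Step 2: the flow moves $v$, uniformly over policies.* Consider all pairs consisting of policies and a normalized, divergence-free field of degree at most $Nq$ that annihilates the corresponding $\Phi$. These pairs form a compact set.

For each such pair, the $v$-component $X_v$ is not identically zero. Otherwise, expanding the moments for $k=0$ would show inductively that $X$ annihilates $\sum_iz_i^j$ for all $j<q$. The Vandermonde determinant would then force $X=0$ wherever the $z_i$ are distinct, and hence everywhere.

By compactness, the maximum of $\|X_v\|$ on $[\frac14,\frac34]^N$ is at least $c_K$, while $X$ and its first derivatives are bounded on $Q$ by $C_K$. Thus some coordinate of $X_v$ keeps its sign and is bounded away from zero on a ball of radius depending only on $K$. Run the flow for a short time from a smaller concentric ball $\mathcal B$. This gives a volume-preserving injection $\Gamma:\mathcal B\to Q$ that preserves $\Phi$ and moves $v$ by at least $\lambda_K>0$. The volume of $\mathcal B$ is at least $c_K$.

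*Step 3: testing.* Let $P(\theta)$ be the probability, under $\theta$, that $\|\hat u-u\|\ge\lambda_K\epsilon/2$. For $\theta\in\mathcal B$, the total variation bound gives $P(\theta)+P(\Gamma\theta)\ge1/2$. Consequently,

$$\int_QP(\theta)\,d\theta\ge\frac12\int_{\mathcal B}\big(P(\theta)+P(\Gamma\theta)\big)\,d\theta\ge\frac{\operatorname{vol}(\mathcal B)}4.$$

The prior and the constants do not depend on the policies. Averaging over the random policies and applying Fubini's theorem yields a fixed $\theta$ with the claimed error probability. ∎
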